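# Sharp Bounds for the Rank $k$ Approximations and the Ritz Values in LSQR for Linear Discrete Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia's regularization theory of LSQR rests on an upper bound for the 2-norm error $\gamma_k$ of the rank $k$ approximation generated by Lanczos bidiagonalization. We replace it by bounds with best possible constants that hold at every step. Let the Fourier coefficients of the right-hand side be nonincreasing in modulus, as in that theory. For $\sigma_j=\zeta\rho^{-j}$ and every $\rho>1$ we find the exact supremum of $\gamma_k/\sigma_{k+1}$, which never exceeds $2$. This gives the exact thresholds on $\rho$ for near best approximation and for the natural order of the Ritz values. For $\sigma_j=\zeta j^{-\alpha}$ and every $\alpha>\frac12$ we prove $\gamma_k\le c_\alpha\sigma_{k-1}$ with an explicit optimal constant $c_\alpha<2$, whereas the earlier factor grows exponentially in $k$. We also find the second term of the expansion of $\gamma_k$, which involves the first zero of the Airy function, and thereby count the Ritz values in natural order up to $O(\log k)$. Upper bounds for Gaussian white noise are derived as well.

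## 1. Introduction and Preliminaries

We study the problem
$$
\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n,\quad b=\hat b+e, \tag{1.1}
$$
where $e$ is noise and $\|\cdot\|$ is the 2-norm. Let $\sigma_1>\dots>\sigma_n>0$ be the singular values of $A$, with left and right singular vectors $u_j$ and $v_j$. We use the two standard decay models. The problem is *severely* ill-posed if $\sigma_j=\zeta\rho^{-j}$ with $\rho>1$. If $\sigma_j=\zeta j^{-\alpha}$, it is *moderately* ill-posed for $\alpha>1$ and *mildly* ill-posed for $\frac12<\alpha\le1$.

Put $b_j=|u_j^Tb|$. The discrete Picard condition [6] and noise of size $\eta$ in each component are commonly modelled by
$$
b_j=\max\{\sigma_j^{1+\beta},\eta\},\qquad\beta>0. \tag{1.2}
$$
The transition point $k_0$ is the last index with $\sigma_j^{1+\beta}>\eta$. This model implies
$$
b_1\ge b_2\ge\dots\ge b_n>0. \tag{1.3}
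$$

At step $k$, LSQR [17] replaces $A$ by a rank $k$ matrix $P_{k+1}B_kQ_k^T$. Its nonzero singular values $\theta_1^{(k)}>\dots>\theta_k^{(k)}$ are the Ritz values, and its error is
$$
\gamma_k=\|A-P_{k+1}B_kQ_k^T\|\ge\sigma_{k+1}.
$$
Following Jia [9], the approximation is *near best* if $\gamma_k<(\sigma_k+\sigma_{k+1})/2$. The Ritz value $\theta_i^{(k)}$, which is always below $\sigma_i$, is *in natural order* if $\theta_i^{(k)}>\sigma_{i+1}$. Jia uses these two properties to address the question of Björck and Eldén [4] about the problems for which LSQR regularizes successfully.

His central estimate [9, Theorem 4.1], derived under (1.2), is
$$
\gamma_k\le\sqrt{1+\eta_k^2}\;\sigma_{k+1}. \tag{1.4}
$$
For severely ill-posed problems, $\eta_k$ is bounded by $b_{k+1}/b_k$ when $k\le k_0$ and by $\sqrt{k-k_0+1}$ when $k>k_0$, up to unspecified factors $1+O(\rho^{-2})$. For $k\le k_0$ he deduces near best approximation if $\rho>2$ and natural order if $\rho\ge1+\sqrt2$. For the other two kinds of problems, the bound for $\eta_k$ contains a factor no smaller than
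$$
\prod_{i<k}\bigl(1-(i/k)^{2\alpha}\bigr)^{-1}\ge e^{k/(2\alpha+1)-1}.
$$
The later version [10, Theorem 3.2] retains both growing factors, and [11] extends the theory to multiple singular values. General results on single vector Krylov approximation, such as [15], use more than $k$ steps for rank $k$ and so do not bound $\gamma_k/\sigma_{k+1}$.

The other closely related work is the potential theory of discrete orthogonal polynomials and Ritz values, due to Rakhmanov [18], Kuijlaars [13], and Beckermann and Kuijlaars [3]. It describes to leading order which eigenvalues the Lanczos method finds, and it suggests the constant
$$
\kappa=\frac2\pi\int_0^1\arccos(x^\alpha)\,dx=\frac{\Gamma(\frac12+\frac1{2\alpha})}{\sqrt\pi\,\Gamma(1+\frac1{2\alpha})},\qquad c_\alpha=\kappa^{-\alpha}. \tag{1.5}
$$
A leading-order law gives no inequality at a given step, and LSQR is usually stopped early. Our aim is to obtain such inequalities, and to go beyond the leading order. Under (1.3) we prove the following.

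1. For severely ill-posed problems, $\gamma_k<g\,\sigma_{k+1}$ for all $k$ and $n$, with an optimal $g\le2$ depending only on $\rho$. The exact threshold on $\rho$ lies in $(1.94,1.95]$ for near best approximation and in $(1.51,1.52]$ for natural order.
2. For moderately and mildly ill-posed problems, $\gamma_k\le c_\alpha\sigma_{k-1}$ for all $k\ge2$ and all $n$.
3. If also (1.2) holds and $n\ge k^{1+1/\alpha}$, then, uniformly in the noise level,
$$
\frac{\gamma_k}{\sigma_{k+1}}=c_\alpha\left(1-\frac{|a_1|}{2}\Bigl(\frac\alpha k\Bigr)^{2/3}+O\Bigl(\frac{\log k}{k}\Bigr)\right), \tag{1.6}
$$
where $a_1=-2.338\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$.

In Section 2 we give a comparison principle for $\gamma_k$ and relate it exactly to the Ritz values. Section 3 treats severely ill-posed problems, and Section 4 the other two kinds. Section 5 covers Gaussian noise, and Section 6 concludes. We assume exact arithmetic and $b_j>0$ throughout, and write $\lambda_j=\sigma_j^2$ and $w_j=\lambda_jb_j^2$.

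## 2. The LSQR algorithm, the error $\gamma_k$ and the Ritz values

Lanczos bidiagonalization produces $AQ_k=P_{k+1}B_k$. Here $B_k$ is lower bidiagonal, $P_{k+1}$ has orthonormal columns, and the columns of $Q_k$ are an orthonormal basis of the Krylov subspace $\mathcal K_k(A^TA,A^Tb)$. Hence $\gamma_k=\|A(I-Q_kQ_k^T)\|$.

The matrix $T=Q_n^TA^TAQ_n$ is unreduced tridiagonal. Its leading block of order $k$ has the eigenvalues $(\theta_i^{(k)})^2$, and its trailing block of order $n-k$ has norm $\gamma_k^2$.

For $x=\sum x_jv_j$, put $y_j=x_j\sigma_ju_j^Tb$. Then $x$ is orthogonal to the Krylov subspace exactly when $y$ belongs to
$$
\mathcal Y_k=\Bigl\{y\in\mathbb R^n:\ \sum_jy_j\lambda_j^l=0\ \text{ for }0\le l<k\Bigr\}.
$$
Therefore
$$
\gamma_k^2\le t\iff\sum_j(\lambda_j-t)\frac{y_j^2}{w_j}\le0\quad\text{for all }y\in\mathcal Y_k. \tag{2.1}
$$
In particular, appending further singular values and coefficients cannot decrease $\gamma_k$.

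The next lemma compares two right-hand sides. The case $M=1$ is an analogue of Markov's monotonicity theorem for zeros of orthogonal polynomials [19, §6.12].

**Lemma 2.1.** *Let $\tilde\gamma_k$ correspond to the same singular values and to coefficients $\tilde b_j>0$. Let $0\le d<k<n$, and let $\ell\le k$ be the number of $\sigma_j$ above $\tilde\gamma_{k-d}$. Put $h_j=b_j/\tilde b_j$, and suppose that $M\ge1$ satisfies $h_j\le Mh_i$ whenever $i\le\ell<j$. Then*
$$
\gamma_k\le M\tilde\gamma_k\quad(d=0),\qquad\gamma_k\le\tilde\gamma_{k-d}\cosh\frac{\operatorname{arccosh}M}{2d}\quad(d\ge1).
$$
*In particular, $\gamma_k\le\tilde\gamma_k$ if $h_j$ is nonincreasing.*

*Proof.* Put $t=\tilde\gamma_{k-d}^2$. The case $\ell=0$ is trivial. Otherwise scale $b$ so that $\min_{i\le\ell}h_i=1$. Let $y\in\mathcal Y_k$, and let $s$ be a polynomial of degree $d$ with $|s|\le1$ on $[0,t]$. Then $(s(\lambda_j)y_j)_j\in\mathcal Y_{k-d}$, and (2.1) for $\tilde b$ gives
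$$
\sum_{j\le\ell}(\lambda_j-t)s(\lambda_j)^2\frac{y_j^2}{w_j}\le M^2\sum_{j>\ell}(t-\lambda_j)\frac{y_j^2}{w_j}. \tag{2.2}
$$
For $d=0$ and $s=1$, this yields $\sum(\lambda_j-t)y_j^2/w_j\le(M^2-1)t\sum y_j^2/w_j$, so $\gamma_k^2\le M^2t$.

For $d\ge1$, take the Chebyshev polynomial $s(\lambda)=\cosh(2d\operatorname{arccosh}\sqrt{\lambda/t})$. It is at least $M$ for $\lambda\ge t'=t\cosh^2(\operatorname{arccosh}(M)/2d)$. Hence (2.2) implies the right-hand condition of (2.1) at $t'$. $\square$

The following consequence of Cauchy interlacing is in the spirit of the refinements of Hill and Parlett [7]. It reduces the question of natural order to that of the size of $\gamma_{k+1}$.

**Theorem 2.2.** *For $1\le i\le k\le n-2$,*
$$
\theta_i^{(k)}>\sigma_{i+1}\iff\gamma_{k+1}<\sigma_{i+1}.
$$

*Proof.* Deleting row and column $k+1$ of $T$ leaves $T_1\oplus T_2$, where $T_1$ has the eigenvalues $(\theta_l^{(k)})^2$ and $\|T_2\|=\gamma_{k+1}^2$. The eigenvalues $\mu_l$ of $T_1\oplus T_2$ satisfy $\lambda_{l+1}\le\mu_l\le\lambda_l$.

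Expand $\det(T-xI)$ along row $k+1$. Consecutive characteristic polynomials of an unreduced tridiagonal matrix have no common zero. Hence an eigenvalue of $T$ that is an eigenvalue of one of $T_1,T_2$ is an eigenvalue of both.

If $\lambda_{i+1}$ is an eigenvalue of neither, exactly $i$ of the $\mu_l$ exceed it. Each side of the equivalence then says that all of these come from $T_1$. If $\lambda_{i+1}$ is an eigenvalue of both, then $\mu_i=\mu_{i+1}=\lambda_{i+1}$, and both sides are false. $\square$

For $k=n-1$, strict interlacing puts all Ritz values in natural order.

## 3. The rank $k$ approximation for severely ill-posed problems

Put $q=\rho^{-2}$. For $r>0$, let $J$ be the compact symmetric tridiagonal operator on $\ell^2$ with
$$
J_{ii}=(1+r^2)q^i,\qquad J_{i,i+1}=rq^{i+1/2},\qquad i=0,1,\dots,
$$
and define $g(\rho,r)=\|J\|^{1/2}$.

**Theorem 3.1.** *Let $\sigma_j=\zeta\rho^{-j}$ with $\rho>1$, and let $b_{j+1}\le rb_j$ for all $j$, where $0<r<\rho$. Then*
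$$
\gamma_k<g(\rho,r)\,\sigma_{k+1},\qquad1\le k<n. \tag{3.1}
$$
*The constant is optimal: for $b_j=r^j$ we have $\lim_{k\to\infty}\lim_{n\to\infty}\gamma_k/\sigma_{k+1}=g(\rho,r)$. Moreover,*
$$
g(\rho,r)\le\min\left\{1+r,\ \sqrt{1+\frac{r^2}{1-\rho^{-2}}}\right\}. \tag{3.2}
$$

*Proof.* By Lemma 2.1 we may take $b_j=r^j$. Normalize $\lambda_1=1$, and put $a=r^2$ and $\mu=\sum_{j\ge0}(aq)^j\delta_{q^j}$.

In $L^2(\mu)$, compress multiplication by $\lambda$ to the orthogonal complement of the polynomials of degree less than $k$. This complement has finite codimension, so finitely supported functions are dense in it. By (2.1), $\gamma_k^2$ therefore increases to the norm of the compression as $n\to\infty$.

The orthogonal polynomials of $\mu$ are the little $q$-Jacobi polynomials with parameters $(a,1)$. By [12, §14.12], their Jacobi matrix has diagonal entries $\mathsf A_l+\mathsf C_l$ and off-diagonal entries $(\mathsf A_l\mathsf C_{l+1})^{1/2}$, $l\ge0$, where $\mathsf C_0=0$ and
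$$
\mathsf A_l=\frac{q^l(1-aq^{l+1})^2}{(1-aq^{2l+1})(1-aq^{2l+2})},\qquad
\mathsf C_l=\frac{aq^l(1-q^l)^2}{(1-aq^{2l})(1-aq^{2l+1})}.
$$
Since $aq<1$, the ratios $\mathsf A_l/q^l$ and $\mathsf C_l/(aq^l)$ lie in $(0,1)$ for $l\ge1$, and they tend to $1$.

The compression is the block $l\ge k$ of this matrix. Divide it by $\lambda_{k+1}=q^k$. Its tridiagonal entries are then positive and strictly smaller than those of $J$. It attains its norm at a nonnegative vector, so its norm is less than $\|J\|$. As $k\to\infty$ it converges to $J$ in norm. This proves (3.1) and optimality.

For (3.2), write $J=X^TX$ with $X=(I+rZ)\operatorname{diag}(\rho^{-i})$, where $Z$ is the shift. This gives $g\le1+r$. Next put $\tau=1+r^2/(1-q)$ and $x_i=(r\sqrt q/(1-q))^i$. Then $(Jx)_0=\tau x_0$, and for $i\ge1$,
$$
(Jx)_i=q^i\bigl(\tau+(1-q)/q\bigr)x_i\le\tau x_i.
$$
The Schur test gives $\|J\|\le\tau$. $\square$

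**Corollary 3.2.** *Fix $\rho$ and $r$, and consider all $k$, $n$ and $b$ allowed in Theorem 3.1. The rank $k$ approximation is always near best if and only if $g(\rho,r)\le(1+\rho)/2$. All Ritz values are always in natural order if and only if $g(\rho,r)\le\rho$.*

*Proof.* The first claim follows from Theorem 3.1. By Theorem 2.2, all $k$ Ritz values are in natural order exactly when $\gamma_{k+1}<\rho\sigma_{k+2}$, which gives the second. $\square$

**Remark 3.1.** Assumption (1.3) is the case $r=1$, so it implies $\gamma_k<2\sigma_{k+1}$ for every $\rho>1$. Since $g(\rho,1)$ is continuous and nonincreasing, each condition of Corollary 3.2 has a threshold in $\rho$. To locate it, use the pivots of $\tau I-J$,
$$
d_0=\tau-2,\qquad d_i=\tau-2q^i-q^{2i-1}/d_{i-1}.
$$

| $\tau$ | $\rho$ | pivots (rounded) |
|---|---|---|
| $\rho^2$ | 1.51 | $0.280,\ -0.163$ |
| $\rho^2$ | 1.52 | $0.310,\ 0.050,\ 0.325,\ 2.10$ |
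| $(1+\rho)^2/4$ | 1.94 | $0.161,\ -0.022$ |
| $(1+\rho)^2/4$ | 1.95 | $0.176,\ 0.152,\ 1.92$ |

In the second and fourth rows all later pivots exceed $1$, by induction. This gives the intervals stated in Section 1.

**Remark 3.2.** Theorem 3.1 also yields an explicit form of (1.4). Assume (1.3) and $g=g(\rho,1)<\rho$. Put $t=g^2\lambda_{k+1}$ and $M=b_{k+1}/b_k$. Comparison with $\tilde b_j=1$ gives (2.2) with $s=1$ and $\ell=k$. Define $t'\in(\lambda_{k+1},t]$ by
$$
\frac{t'-\lambda_{k+1}}{\lambda_k-t'}=M^2\,\frac{t-\lambda_{k+1}}{\lambda_k-t}.
$$
For $j\le k$, the ratio $(\lambda_j-t')/(\lambda_j-t)$ is largest at $j=k$. For $j>k$, the ratio $(t-\lambda_j)/(t'-\lambda_j)$ is largest at $j=k+1$. Hence (2.1) gives $\gamma_k^2\le t'$. By (3.2), it follows that (1.4) holds for every $k$ with
$$
\eta_k=\frac{b_{k+1}}{b_k}\,(1-g^2\rho^{-2})^{-1/2}.
$$
Thus the factor $\sqrt{k-k_0+1}$ is unnecessary.

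## 4. The rank $k$ approximation for moderately and mildly ill-posed problems

Let $\sigma_j=\zeta j^{-\alpha}$ with $\alpha>\frac12$. In the proofs we take $\zeta=1$. Put $N(z)=z^{-1/(2\alpha)}$ with the principal branch, so that
$$
N(\lambda_j)=j,\qquad N'(\lambda_j)=-\frac{j}{2\alpha\lambda_j}.
$$
We call the points $\lambda_j=j^{-2\alpha}$, $j\ge1$, the *nodes*.

### 4.1. An auxiliary measure and its potential

We use a mixture of arcsine measures, a construction taken from Kuijlaars and Van Assche [14]. Put $t_\tau=(\kappa\tau)^{-2\alpha}$, and let $\mu_\tau$ be the arcsine probability measure on $[0,t_\tau]$. Let $G$ be the Green function of the complement of $[0,1]$ with pole at infinity:
$$
G(u)=\log|v|,\qquad u=\frac{(v+1)^2}{4v},\quad|v|\ge1.
$$
For an integer $K\ge1$, define
$$
\nu_K=\int_0^K\mu_\tau\,d\tau,\qquad U_K=\int_0^K\log\frac{t_\tau}{4}\,d\tau,\qquad
\mathcal W_K(z)=\int\log(z-x)\,d\nu_K(x)-U_K.
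$$
The function $\mathcal W_K$ is analytic for $\operatorname{Im}z>0$ and continuous up to the real axis. The potential of $\mu_\tau$ is $\int\log|z-x|\,d\mu_\tau(x)=\log(t_\tau/4)+G(z/t_\tau)$, so the real part of $\mathcal W_K$ is
$$
W_K(z)=\int_0^KG(z/t_\tau)\,d\tau\ge0,\qquad W_K=0\ \text{ on }[0,t_K]. \tag{4.1}
$$
We use (4.1) for all complex $z$. The Green function increases as the interval shrinks, so
$$
W_{K+d}(z)\ge W_K(z)+d\,G(z/t_K). \tag{4.2}
$$

The distribution of $\nu_K$ is
$$
\Psi_K(s):=\nu_K\bigl((s^{-2\alpha},\infty)\bigr)=\frac2\pi\int_0^{\min\{K,\,s/\kappa\}}\arccos\bigl((\kappa\tau/s)^\alpha\bigr)\,d\tau.
$$
By (1.5), the right-hand side would equal $s$ if the upper limit were $s/\kappa$. The omitted part is nondecreasing in $s$. Thus $\Psi_K$ is nondecreasing and 1-Lipschitz, and
$$
\Psi_K(s)=s\quad(s\le\kappa K),\qquad K-\Psi_K(s)\le K(\kappa K/s)^\alpha\quad(s\ge\kappa K). \tag{4.3}
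$$
In particular,
$$
\operatorname{Im}\mathcal W_K(x)=\pi N(x)\quad(x>t_K),\qquad\operatorname{Im}\mathcal W_K(x)=\pi K\quad(x<0). \tag{4.4}
$$

### 4.2. A sharp bound for every $k$

**Theorem 4.1.** *Under (1.3),*
$$
\gamma_k\le c_\alpha\,\sigma_{k-1},\qquad2\le k<n. \tag{4.5}
$$
*Consequently, at every step $k<n$, each Ritz value $\theta_i^{(k)}$ with $i+1<\kappa k$ is in natural order.*

*Proof.* Put $K=k-1$ and $t=t_K=(c_\alpha\sigma_{k-1})^2$. We may assume $t<1$, since $\gamma_k\le1$. We convert the sum in (2.1) exactly into an integral and then determine its sign.

*Step 1: two analytic functions.* With $\{\cdot\}$ denoting the fractional part, define
$$
F(z)=\exp\int_0^\infty\frac{\{N(\xi)\}}{z-\xi}\,d\xi,\qquad z\notin[0,\infty).
$$
It is positive on the negative axis, and $|F|\le1$ for $\operatorname{Re}z\le0$.

Let $E=1-e^{-2\pi iN}$. Since $\alpha>\frac12$, we have $\operatorname{Im}N<0$ in the upper half-plane, so $i/E$ has positive imaginary part there. By the exponential representation theorem [1], such a function is a positive multiple of
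$$
\exp\int_{\mathbb R}\vartheta(\xi)\Bigl(\frac1{\xi-z}-\frac{\xi}{1+\xi^2}\Bigr)d\xi,
$$
where $\pi\vartheta\in[0,\pi]$ is its boundary argument. For $i/E$ we have $\vartheta=\{N\}$ on the positive axis. Hence $i/E=\Pi/F$, where $\Pi$ is a positive constant times the factor contributed by $\xi<0$.

The function $\Pi$ is analytic off $(-\infty,0]$, and it is positive and nondecreasing on $(0,\infty)$. It is bounded on bounded subsets of $\operatorname{Re}z>0$, because there $\operatorname{Re}(\xi-z)^{-1}<0$ for $-1<\xi<0$. Thus $F=-iE\Pi$ is bounded near $0$ in the upper half-plane and continues analytically across $(0,\infty)$. Its boundary values from above satisfy
$$
F=2\Pi\,e^{-i\pi N}\sin\pi N,\qquad\operatorname{Im}F=-\frac{|F|^2}{2\Pi},\qquad F'(\lambda_j)=-\frac{\pi j\,\Pi(\lambda_j)}{\alpha\lambda_j}. \tag{4.6}
$$

Put $\Omega=Fe^{\mathcal W_K}$. By (4.1), $|\Omega|\ge|F|$, with equality on $(0,t]$. By (4.4) and (4.6), $\Omega$ is real on $\mathbb R\setminus[0,t]$. Fubini's theorem gives
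$$
\Omega(z)=e^{-U_K}z^K\exp\int_0^\infty\frac{\{N(\xi)\}-\Psi_K(N(\xi))}{z-\xi}\,d\xi.
$$
The numerator vanishes for $\xi>1$, so $\Omega(z)=O(|z|^K)$ at infinity.

*Step 2: the sum as an integral.* Let $y\in\mathcal Y_k$, and put
$$
\Phi(z)=\sum_j\frac{y_j}{z-\lambda_j}=O(|z|^{-k-1}),\qquad R(z)=z(z-t)\Phi(z)^2. \tag{4.7}
$$
In the upper half-plane, $RF$ is analytic and $O(|z|^{-k-1})$. On the real axis it has at most simple poles at the $\lambda_j$, with residues $\lambda_j(\lambda_j-t)y_j^2F'(\lambda_j)$. Its principal value integral over $\mathbb R$ is $\pi i$ times the sum of these residues. Taking imaginary parts and using (4.6), we obtain
$$
\frac{2\pi^2}{\alpha}\sum_j(\lambda_j-t)\,j\,\Pi(\lambda_j)\,y_j^2=\int_0^\infty\frac{R\,|F|^2}{\Pi}\,dx. \tag{4.8}
$$

*Step 3: the sign.* On $(0,\infty)$, $R$ has the sign of $x-t$ and $\Pi$ is nondecreasing. Hence the integral in (4.8) is at most
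$$
\frac1{\Pi(t)}\left(\int_t^\infty R\Omega^2\,dx-\int_0^t|R\Omega^2|\,dx\right). \tag{4.9}
$$
We now argue as in the proof of the Fejér–Riesz inequality [5]. The function $R\Omega^2$ is bounded and analytic in the upper half-plane, and it is $O(|z|^{-2})$. Its integral over $\mathbb R$ is therefore zero. It is nonnegative on both $(-\infty,0)$ and $(t,\infty)$, so (4.9) is nonpositive.

By (2.1) and (4.8), $\tilde\gamma_k^2\le t$ for the coefficients $\tilde b_j^2=j^{2\alpha-1}/\Pi(\lambda_j)$. These are nondecreasing in $j$, so $b_j/\tilde b_j$ is nonincreasing. Lemma 2.1 gives (4.5). The claim on the Ritz values follows from Theorem 2.2 and $\gamma_{k+1}\le(\kappa k)^{-\alpha}$. $\square$

**Remark 4.1.** We have $\kappa=\frac2\pi\int_0^{\pi/2}(\cos\varphi)^{1/\alpha}d\varphi$, so $1/c_\alpha$ is the power mean of order $1/\alpha$ of the cosine. Its geometric mean is $\frac12$. Hence $c_\alpha$ increases from $c_{1/2}=\sqrt2$ through $c_1=\pi/2$ to the limit $2$.

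**Remark 4.2.** When $k$ is small compared with $\alpha$, the ratio $\sigma_{k-1}/\sigma_{k+1}$ is large, and (1.4) can be the smaller bound. For fixed $\alpha$, the factor multiplying $\sigma_{k+1}$ in (4.5) decreases to $c_\alpha$, while the factor obtained in [9] grows exponentially.

### 4.3. The second term and the number of Ritz values in natural order

Write $\gamma_k=\zeta s_k^{-\alpha}$, so that $1\le s_k\le k+1$, and put
$$
\hat s_k=\kappa k+\frac{\kappa|a_1|}{2}\Bigl(\frac k\alpha\Bigr)^{1/3}.
$$

**Theorem 4.2.** *Assume (1.3) and $2\le k<n$. There is a constant $C=C(\alpha)$ such that*
$$
s_k\ge\hat s_k-C\log k. \tag{4.10}
$$
*If moreover $j^pb_j$ is nondecreasing for some $p\ge0$, then, with $C=C(\alpha,p)$,*
$$
s_k\le\hat s_k+C\bigl(\log k+k(k/n)^\alpha\bigr). \tag{4.11}
$$

Model (1.2) satisfies both hypotheses with $p=\alpha(1+\beta)$, for every $\eta\ge0$. Airy functions are known to occur at band edges of discrete orthogonal polynomials; see Baik, Kriecherbauer, McLaughlin and Miller [2]. We take that idea from there, but argue directly, since our nodes accumulate at zero.

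Below, $C$ and $c$ are positive constants that depend only on $\alpha$ and $p$ and may change from line to line. We first discretize $\nu_K$ on the nodes.

**Lemma 4.3.** *For $K\ge2$ there is a set $S_K$ of $K$ positive integers, all at most $K^C$, with the following properties. It contains every $j\le\kappa K$. For each integer $n\ge\kappa K$, at most $K(\kappa K/n)^\alpha+\frac12$ of its elements exceed $n$. The polynomial $\omega_K(z)=\prod_{j\in S_K}(z-\lambda_j)$ satisfies*
$$
K^{-C}\le\frac{|\omega_K(z)|\,e^{-U_K-W_K(z)}}{\min_{j\in S_K}|z-\lambda_j|}\le K^C,\qquad|z|\le2. \tag{4.12}
$$
*At a zero of $\omega_K$, this is read as an estimate for $\omega_K'$.*

*Proof.* Since $\Psi_K$ is 1-Lipschitz, we can define $S_K$ by $\#(S_K\cap[1,j])=\lfloor\Psi_K(j)+\frac12\rfloor$. The claims on $S_K$ follow from (4.3).

Choose $\varepsilon=K^{-C}$ smaller than $t_K/K^2$ and than half of every gap between zeros of $\omega_K$. Put $L(x)=\log\max\{|z-x|,\varepsilon\}$. At most one zero lies within $\varepsilon$ of $z$, so
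$$
\sum_{j\in S_K}L(\lambda_j)=\log\frac{|\omega_K(z)|}{\min_{j\in S_K}|z-\lambda_j|}+O(\log K).
$$
The discrepancy $\Delta(x)=\#\{j\in S_K:\lambda_j>x\}-\nu_K((x,\infty))$ satisfies $|\Delta|\le2$, and $|\Delta(x)|\le N(x)$ for $x\ge1$. The variation of $L$ on $[0,4]$ is $O(\log K)$, and $|L'(x)|\le2/x$ for $x\ge4$. Hence
$$
\sum_{j\in S_K}L(\lambda_j)-\int L\,d\nu_K=\int_0^\infty L'\Delta\,dx=O(\log K).
$$
Finally, $\nu_K$ gives mass at most $CK\sqrt{s/t_K}$ to any interval of length $2s$. Therefore
$$
0\le\int L\,d\nu_K-U_K-W_K(z)\le CK\int_0^\varepsilon\sqrt{s/t_K}\,\frac{ds}s\le C.\qquad\square
$$

*Proof of Theorem 4.2.* We may assume that $k$ is large. Let $d=\lceil C_0\log k\rceil$, where $C_0$ is chosen last. The constants $C,c$ in the estimates below do not depend on $C_0$.

*Step 1: a local variable.* Let $K$ be an integer between $k/2$ and $3k$, and put $t=t_K$. For real $u>1$, substitution in (4.1) gives $W_K(tu)=K\phi(u)$, where
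$$
\phi(u)=\frac{u^{-1/(2\alpha)}}{\alpha}\int_1^uv^{1/(2\alpha)-1}\operatorname{arccosh}\sqrt v\,dv=\frac{2}{3\alpha}(u-1)^{3/2}\bigl(1+O(u-1)\bigr).
$$
The last factor is analytic at $u=1$. So for a small fixed $\delta>0$, the function
$$
\chi(z)=\Bigl(\tfrac32K\phi(z/t)\Bigr)^{2/3}=(K/\alpha)^{2/3}(z/t-1)\bigl(1+O(z/t-1)\bigr)
$$
is conformal on $|z-t|\le3\delta t$ and increasing on the real diameter. We also require $\kappa(1-3\delta)^{-1/(2\alpha)}<1$, so that the nodes in this disc have indices below $K$.

By (4.4) and analytic continuation, $\mathcal W_K=\frac23\chi^{3/2}+i\pi N$ on the upper half of the disc. Thus
$$
W_K=\tfrac23\operatorname{Re}\chi^{3/2}+\pi|\operatorname{Im}N|. \tag{4.13}
$$
Define $t^*$ by $\chi(t^*)=a_1$. Then
$$
t^*/t=1-|a_1|(\alpha/K)^{2/3}+O(K^{-4/3}),\qquad N(t^*)=\hat s_K+O(1). \tag{4.14}
$$

The disc contains $O(K)$ nodes and $O(K)$ real zeros of $\cos(\frac23(-\chi)^{3/2}-\frac\pi4)$. Choose a circle $\Gamma$ centred at $t$, of radius between $\delta t$ and $2\delta t$, at distance at least $ct/K$ from all of them. Let $D$ be its interior. On $\Gamma$, the Airy asymptotics [16, (9.7.5), (9.7.9)] and the choice of radius give
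$$
|\mathrm{Ai}(\chi)|\asymp|\chi|^{-1/4}e^{-\frac23\operatorname{Re}\chi^{3/2}},\qquad|\sin\pi N|\asymp e^{\pi|\operatorname{Im}N|}. \tag{4.15}
$$
We also use the connection formula [16, (9.2.11)],
$$
\mathrm{Ai}(s)+i\,\mathrm{Bi}(s)=2e^{i\pi/3}\mathrm{Ai}(se^{-2\pi i/3}). \tag{4.16}
$$
For $\operatorname{Im}s\ge0$, its right-hand side is $O(|s|^{-1/4}e^{\frac23\operatorname{Re}s^{3/2}})$.

Put
$$
H=\cot\pi N-\frac{\mathrm{Bi}(\chi)}{\mathrm{Ai}(\chi)}.
$$
On the upper half of $\Gamma$, write $H=(\cot\pi N-i)-(\mathrm{Bi}(\chi)/\mathrm{Ai}(\chi)-i)$. By (4.13), (4.15), (4.16) and symmetry,
$$
|H\sin^2\pi N|\le Ce^{2W_K}\quad\text{on }\Gamma. \tag{4.17}
$$
Lastly, $|u|e^{-G(u)}=|1+1/v|^2/4\le1$, with equality only at $u=1$. Therefore
$$
|u|e^{-G(u)}\le e^{-c}\qquad\text{for }|u-1|\ge\delta/2. \tag{4.18}
$$

*Step 2: proof of (4.10).* By Lemma 2.1 we may take $b_j=1$. Put $K=k-d$. Let $y\in\mathcal Y_k$ satisfy $\sum y_j^2/\lambda_j=1$, and define $\Phi$ by (4.7). Since $\alpha>\frac12$, we have $\sum|y_j|\le C$.

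Because $\omega_k$ has degree $k$ and $y\in\mathcal Y_k$,
$$
\omega_k(z)\Phi(z)=\sum_j\frac{y_j\,\omega_k(\lambda_j)}{z-\lambda_j}. \tag{4.19}
$$
Only nodes $\lambda_j<t_k$ contribute, and $W_k$ vanishes at these. From (4.12), (4.2) and (4.18) we obtain
$$
|z/t|^d|\Phi(z)|\le k^C|z/t|^de^{-W_k(z)}\le k^Ce^{-cd}e^{-W_K(z)}\quad\text{on }\Gamma. \tag{4.20}
$$
For a node to the right of $D$, letting $z\to\lambda_j$ in (4.19) gives $|y_j|\le k^Ce^{-W_k(\lambda_j)}\le k^Ce^{-ck}$. There are fewer than $k$ such nodes.

The function
$$
f(z)=(z-t^*)(z/t)^{2d}\,\Phi(z)^2\,\frac{\sin^2\pi N(z)}{N(z)}
$$
is analytic on $\overline D$. The zeros $z_l$ of $\mathrm{Ai}(\chi)$ in $D$ are real and at most $t^*$, so $f(z_l)\le0$. The residue theorem and the Wronskian $\mathrm{Ai}\,\mathrm{Bi}'-\mathrm{Ai}'\mathrm{Bi}=1/\pi$ give
$$
\frac1{2\pi i}\oint_\Gamma fH\,dz=-\frac{\pi}{2\alpha}\sum_{\lambda_j\in D}(\lambda_j-t^*)\Bigl(\frac{\lambda_j}t\Bigr)^{2d}\frac{y_j^2}{\lambda_j}+\sum_l\frac{f(z_l)}{\pi\,\mathrm{Ai}'(\chi(z_l))^2\,\chi'(z_l)}.
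$$
The last sum is nonpositive. By (4.17) and (4.20), the left-hand side is at most $k^Ce^{-cd}$ in modulus. Hence the first sum is at most $k^Ce^{-cd}$.

Now $\lambda_j-t^*\le(\lambda_j-t^*)(\lambda_j/t^*)^{2d}$ and $(t/t^*)^{2d}\le2$. Nodes to the left of $D$ contribute nonpositive terms, and those to the right were estimated above. Thus
$$
\sum_j(\lambda_j-t^*)\frac{y_j^2}{\lambda_j}\le k^Ce^{-cd}\le\frac{t^*}k
$$
if $C_0$ is large enough. So $\gamma_k^2\le t^*(1+1/k)$, and (4.14) gives (4.10).

*Step 3: a test vector for (4.11).* By Lemma 2.1 we may take $b_j=j^{-p}$, that is, $w_j=\lambda_j^{1+p/\alpha}$. For the moment allow all indices $j\ge1$. Put
$$
k_1=\lceil2k(2k/n)^\alpha\rceil,\qquad k'=k+k_1,\qquad K=k'+d.
$$
If $k_1>k$, then (4.11) follows from $s_k\le k+1$. Otherwise $k'\le2k$ and $K\le n$, so the nodes in $D$ have indices below $n$.

Let $y^0_j$ be the residue at $\lambda_j\in D$ of
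$$
\Phi_0(z)=\Bigl(\frac zt\Bigr)^d\frac{\mathrm{Ai}(\chi(z))}{(z-t^*)\sin\pi N(z)},
$$
and let $y_j^0=0$ for the other nodes. Since $t_{k'}/t=1+O(d/k)$, relations (4.13), (4.15), (4.2) and (4.18) give
$$
|\Phi_0|\le k^C|z/t|^de^{-W_K}\le k^Ce^{-cd}e^{-W_{k'}}\quad\text{on }\Gamma. \tag{4.21}
$$

Let $L_j$, $j\in S_{k'}$, be the Lagrange basis polynomials for the zeros of $\omega_{k'}$. By (4.12), $|L_j|\le k^Ce^{W_{k'}}$ on $\Gamma$. Define a vector $y^1$ supported on $S_{k'}$ by
$$
y_j^1=\sum_ly_l^0L_j(\lambda_l)=\frac1{2\pi i}\oint_\Gamma\Phi_0L_j\,dz.
$$
Then $y=y^0-y^1$ annihilates all polynomials of degree less than $k'$. In the norm $\|y\|_w^2=\sum y_j^2/w_j$ we have
$$
\|y^1\|_w\le k^Ce^{-cd},\qquad\|y^0\|_w\ge k^{-C}. \tag{4.22}
$$
The second estimate comes from the single node $j=\lfloor\kappa K\rfloor$, where $\chi(\lambda_j)=O(k^{-1/3})$ and hence $\mathrm{Ai}(\chi(\lambda_j))\ge c$.

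*Step 4: its Rayleigh quotient.* Consider the function
$$
f_0=(z-t^*)\,z^{-p/\alpha}\,\Phi_0^2\,\frac{\sin^2\pi N}{N}=\Bigl(\frac zt\Bigr)^{2d}\frac{z^{-p/\alpha}\mathrm{Ai}(\chi)^2}{(z-t^*)N},
$$
which is analytic on $\overline D$, and integrate $f_0\cot\pi N$ over $\Gamma$. On the upper and lower semicircles, $\cot\pi N=\pm i+O(e^{-2\pi|\operatorname{Im}N|})$. Move the integrals of $\pm if_0$ to the diameter $I=D\cap\mathbb R$, and bound the remainder by (4.21). This yields
$$
\frac{\pi^2}{2\alpha}\sum_j(\lambda_j-t^*)\frac{(y_j^0)^2}{w_j}=\int_If_0\,dx+O(k^Ce^{-cd}). \tag{4.23}
$$

With $s=\chi(x)$, the integral becomes
$$
\int_{\chi(I)}\psi(s)\frac{\mathrm{Ai}(s)^2}{s-a_1}\,ds,\qquad\psi=\Bigl(\frac xt\Bigr)^{2d}\cdot\frac{x^{-p/\alpha}(\chi(x)-a_1)}{(x-t^*)N(x)\chi'(x)}.
$$
The second factor of $\psi$ is positive, and its logarithmic derivative with respect to $x/t$ is bounded uniformly in $K$. Hence $\psi$ is increasing for large $d$. Moreover,
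$$
\int_{\mathbb R}\frac{\mathrm{Ai}(s)^2}{s-a_1}\,ds=0.
$$
Indeed, this is the real part of the integral of $\mathrm{Ai}\,(\mathrm{Ai}+i\,\mathrm{Bi})/(s-a_1)$. That function is entire, and by (4.16) it is $O(|s|^{-3/2})$ in the upper half-plane.

The integrand is nonpositive to the left of $\chi(I)$. It follows that
$$
\int_If_0\,dx\ge\psi(a_1)\int_{\chi(I)}\frac{\mathrm{Ai}(s)^2}{s-a_1}\,ds\ge-\psi(a_1)\int_{\sup\chi(I)}^\infty\frac{\mathrm{Ai}(s)^2}{s-a_1}\,ds\ge-k^Ce^{-ck}.
$$
Combine this with (4.22), (4.23) and $|\lambda_j-t^*|\le1$. We get $\sum(\lambda_j-t^*)y_j^2/w_j\ge-k^Ce^{-cd}\|y\|_w^2$. For $C_0$ large and $t'=t^*(1-1/k)$, therefore,
$$
\sum_j(\lambda_j-t')\frac{y_j^2}{w_j}>0. \tag{4.24}
$$

It remains to remove the indices above $n$. By Lemma 4.3, the polynomial $\prod_{j\in S_{k'},\,j>n}(\lambda-\lambda_j)$ has degree at most $k_1$. Multiplying $y$ by its values gives a vector in $\mathcal Y_k$ supported on $j\le n$. The deleted terms of (4.24) are nonpositive, and the polynomial is positive and nondecreasing for $\lambda\ge\lambda_n$. So (4.24) also holds for the new vector. Hence $\gamma_k^2>t'$, and (4.14) gives (4.11). $\square$

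**Corollary 4.4.** *Assume (1.2) and $n\ge k^{1+1/\alpha}$. As $k\to\infty$, expansion (1.6) holds, and the number of Ritz values in natural order at step $k$ is*
$$
\kappa k+\frac{\kappa|a_1|}2\Bigl(\frac k\alpha\Bigr)^{1/3}+O(\log k).
$$
*The implied constants depend only on $\alpha$ and $\beta$. In particular, $c_\alpha$ in (4.5) cannot be decreased.*

*Proof.* Theorem 4.2 gives $s_k=\hat s_k+O(\log k)$, and likewise for $s_{k+1}$. We have $\gamma_k/\sigma_{k+1}=((k+1)/s_k)^\alpha$. By Theorem 2.2, $\theta_i^{(k)}$ is in natural order exactly when $i+1<s_{k+1}$. $\square$

**Remark 4.3.** By (4.10), $\gamma_k<c_\alpha\sigma_{k+1}$ for all $k$ beyond a bound depending only on $\alpha$. On the other hand, $\kappa<1$. So under (1.2), inequality (4.11) shows that near best approximation and the natural order of all $k$ Ritz values both fail once $k$ and $n/k$ exceed constants depending only on $\alpha$ and $\beta$. Thus, for large $n$, no fixed $\alpha$ ensures either property up to $k_0$ at all noise levels.

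## 5. The extension to Gaussian white noise

Actual noise destroys the monotonicity (1.3). Lemma 2.1 measures the resulting loss.

**Theorem 5.1.** *Let $|u_j^T\hat b|$ be nonincreasing, and let $e\sim\mathcal N(0,\eta^2I)$ with $\eta>0$. Fix $k<n$ and $0<\epsilon<1$. Each of the following bounds holds with probability at least $1-\epsilon$.*

*(i) If $\sigma_j=\zeta\rho^{-j}$ and $1<r<\min\{\rho,2\}$, then*
$$
\gamma_k\le\frac{4r(1+r)}{(r-1)^2\epsilon}\,\sigma_{k+1}.
$$

*(ii) If $\sigma_j=\zeta j^{-\alpha}$ with $\alpha>\frac12$, and $1\le d\le k-2$, then*
$$
\gamma_k\le c_\alpha\,\sigma_{k-d-1}\cosh\frac{\Lambda}{2d},\qquad\Lambda=\log\frac{8k\bigl(1+\sqrt{2\log2n}\bigr)}{\epsilon}.
$$

*Proof.* The variables $Z_j=b_j/(|u_j^T\hat b|+\eta)$ are independent. They satisfy $\mathbb EZ_j\le1$ and $\mathbb E\max_jZ_j\le1+\sqrt{2\log2n}$.

For $a\ge0$, the density of $\mathcal N(a,\eta^2)$ is at most $1/(a+\eta)$ on $|x|\le(a+\eta)/4$. If $a\le\eta$, this follows from the maximum of the density. If $a>\eta$, it follows from $|x-a|\ge a/2$. Hence $\mathbb P(Z_j\le x)\le4x$ for all $x>0$.

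For $i<j$ we have $b_j/b_i\le Z_j/Z_i$. For deterministic $\tilde b$, the index $\ell\le k$ in Lemma 2.1 is deterministic. By independence, the smallest admissible $M$ satisfies
$$
\mathbb P(M>x)\le\frac4x\sum_{i\le\ell}\mathbb E\max_{j>\ell}\frac{\tilde b_iZ_j}{\tilde b_j},\qquad x\ge1.
$$
For (i), take $\tilde b_j=r^j$. The sum is at most $r/(r-1)^2$, and we apply Lemma 2.1 with $d=0$ and Theorem 3.1. For (ii), take $\tilde b_j=1$. The sum is at most $k(1+\sqrt{2\log2n})$, and we apply Lemma 2.1, Theorem 4.1 and $\operatorname{arccosh}M\le\log2M$. $\square$

**Remark 5.1.** The constant in (i) does not depend on $k$, $n$ or $\eta$. In (ii), if $\Lambda=o(k)$, the choice $d=\lceil(k\Lambda^2)^{1/3}\rceil$ gives $\gamma_k\le c_\alpha\sigma_{k+1}\bigl(1+O((\Lambda/k)^{2/3})\bigr)$.

## 6. Conclusions

For all three kinds of ill-posed problems, we have replaced the estimate (1.4) by inequalities with optimal constants that hold at every step. For severely ill-posed problems, the earlier sufficient conditions on $\rho$ are replaced by necessary and sufficient ones. For moderately and mildly ill-posed problems, both the position of $\gamma_k$ among the singular values and the number of Ritz values in natural order are determined up to $O(\log k)$. Nothing changes qualitatively at $\alpha=1$.

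These results concern the projected matrices. Near best approximation and natural order are used in [9, 10, 11] as sufficient conditions for an accurate LSQR iterate, so their failure does not imply that the iterate is inaccurate; see [8] for optimal convergence rates under polynomial decay. We have not determined whether $\gamma_k\le c_\alpha\sigma_{k+1}$ holds under (1.3) for the finitely many $k$ not covered by Remark 4.3.
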